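# The Worst Rounds of Coactive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coactive learning, a user answers each prediction with an improved object that closes at least an $\alpha$ fraction of the gap to the optimum. The model has mainly been studied through average regret. We ask how bad its worst rounds must be. For linear utilities in arbitrary dimension, we show that the deterministic minimax value of the $m$-th largest regret among $T$ rounds is, up to universal constants,
$$\min\Big\{1,\ \frac1\alpha\sqrt{\frac{\min\{T/m,\,1/\alpha\}+\ln(T/m)}{m}}\Big\}.$$
One algorithm attains this for all $m$ and $\alpha$ at once. Over long horizons, the number of rounds with constant regret is therefore $\Theta(\alpha^{-3}+\alpha^{-2}\ln T)$. It would be $\Theta(\alpha^{-2})$ if users reported the size of their improvements, and it is $\Omega(\sqrt T)$ for the Preference Perceptron. The term $\alpha^{-3}$ persists for randomized algorithms, up to logarithms of $1/\alpha$. We also obtain dimension-free rates for convex losses, which are tight for every power of the regret except the square.

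## 1. Introduction

A coactive learner presents an object, such as a ranking, and the user returns a somewhat better one. Shivaswamy and Joachims (2012) introduced this model. They showed that their Preference Perceptron has average regret $O(1/(\alpha\sqrt T))$ under $\alpha$-informative feedback, although it never sees a utility value. An average does not distinguish many small errors from a few large ones, and the distinction matters in at least three situations.

- **Failed sessions.** A user overlooks a slightly imperfect ranking but remembers a useless one. We want to count the rounds with regret above a tolerance $\varepsilon$.
- **Subgroups.** An unknown set of $m$ queries comes from one group of users. We want the regret on that set to be small.
- **Convex losses.** The cost of an error grows faster than its size.

All three are controlled by the sequence of regrets sorted in decreasing order. The perceptron's bound allows about $\sqrt T/\alpha$ rounds of constant regret. How many are unavoidable?

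We make three contributions. First, we determine the minimax value of every entry of the sorted sequence. The answer contains a factor $1/\alpha$ that average regret does not show. A user can lead the learner around a cycle of rankings, each an improvement on the last, and ordinal feedback does not reveal which steps were the large ones. Second, we show that randomization does not remove this effect. We also show that deterministic algorithms which fix a weight vector before seeing the context are polynomially suboptimal, even with optimal feedback. Third, we derive bounds for noisy feedback and for convex losses.

The results concern what the feedback makes possible. Our algorithm is not computationally efficient.

## 2. Related Work

Shivaswamy and Joachims (2012) bound average convex losses by $O(1/\sqrt T)$ and conjecture $O(\log T/T)$ under strong convexity. Their journal version (2015) obtains such a rate with a constant that grows with the dimension. Goetschalckx et al. (2014) obtain a bounded sum of squared costs when the learner observes a numerical cost for each correction.

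Contextual recommendation, or online inverse linear optimization, corresponds to $\alpha=1$. In dimension $d$, its total regret has been reduced from $O(d\log T)$ (Gollapudi et al., 2021) to $O(d)$ (Dewasurendra, 2026; Cai et al., 2026) and then to the optimal $O(\sqrt d)$ (Sakaue, 2026; Gupta et al., 2026). The cutting-plane methods among these also accept improvement feedback. Together with the perceptron, they bound the number of rounds with regret above $\varepsilon$ by $O(\sqrt{\min\{d,T\}}/(\alpha\varepsilon))$.

The closest algorithms to ours are those of Dewasurendra and Sakaue, which combine votes at several accuracy scales. With optimal feedback, such votes lead one to expect a logarithmic count at each scale, since an optimal object beats every alternative. An improvement need only beat the object presented, so votes can cycle. The dependence on $\alpha$ that results is our main subject.

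Our algorithm uses several known tools. Experts indexed by their update times are due to Ben-David et al. (2009) and, for real-valued classes, Rakhlin et al. (2015). Trees of experts at decreasing scales go back to Cesa-Bianchi and Lugosi (1999); see also Cesa-Bianchi et al. (2017). Our weight update is a clipped form of Prod (Cesa-Bianchi et al., 2007), and our experts take the relaxation step of Motzkin and Schoenberg (1954). Absorbing errors in fresh coordinates is a device of Freund and Schapire (1999).

## 3. Model

In round $t=1,\dots,T$, the context specifies a finite set $\mathcal Y_t$ of objects with feature vectors $\phi_t(y)\in\mathbb R^d$. The learner presents $y_t\in\mathcal Y_t$, and the user returns $\bar y_t\in\mathcal Y_t$. The utility is $U_t(y)=w_*^\top\phi_t(y)$ for an unknown $w_*$. The horizon $T$ is known and $d$ is unrestricted.

We assume $\|\phi_t(y)\|\le1$ and $\|w_*\|\le1$. For a known feature bound $R$ and arbitrary $w_*$, regrets scale by $R\|w_*\|$. Write
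$$U_t^*=\max_yU_t(y),\qquad r_t=U_t^*-U_t(y_t),\qquad g_t=\phi_t(\bar y_t)-\phi_t(y_t),\qquad a_t=w_*^\top g_t.$$
We call $r_t$ the *regret* and $a_t$ the *gain*. The learner observes neither. Except in Section 4.4, feedback is *strictly $\alpha$-informative*: for some $\alpha\in(0,1]$,
$$a_t\ge\alpha r_t\quad\text{for all }t.\tag{1}$$
The letters $C$ and $c$ denote positive universal constants.

### 3.1 Measuring the Worst Rounds

Let $r_{(1)}\ge\dots\ge r_{(T)}$ be the sorted regrets, and define
$$REG_{T,m}=\max_{|S|=m}\frac1m\sum_{t\in S}r_t\ \ge\ r_{(m)}.$$
Thus $REG_{T,T}$ is the usual average regret. Our bounds are stated through
$$\Lambda=\min\Big\{\frac Tm,\frac1\alpha\Big\}+\ln\frac Tm,\qquad \rho(m)=\min\Big\{1,\frac1\alpha\sqrt{\frac\Lambda m}\Big\}.$$

### 3.2 A Cardinal Benchmark

Suppose the user also reported $a_t$. Following Goetschalckx et al. (2014), start from $w_1=0$, present a maximizer of $w_t^\top\phi_t$, and set $w_{t+1}=w_t+a_tg_t$. Then
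$$\sum_ta_t^2=w_*^\top w_{T+1}\le\|w_{T+1}\|\le2\Big(\sum_ta_t^2\Big)^{1/2}.$$
Hence $\sum_tr_t^2\le4/\alpha^2$ and $REG_{T,m}\le2/(\alpha\sqrt m)$. The factor $\sqrt\Lambda$ in $\rho(m)$ is what the learner loses by not seeing the gains.

## 4. Algorithm and Regret Bounds

Our algorithm, the *Preference Tree*, has three components. Let $\delta_j=2^{-j}$, and let $J$ be the least positive integer with $\delta_J\le1/\sqrt T$.

**Advised predictors.** For $1\le j\le J$, let $\mathcal A_j$ be the set of strings of length $T$ that have at most $4^j$ non-blank symbols, each of the form $(i,\pm)$ with $i\in\{1,2,3\}$. A string $\sigma\in\mathcal A_j$ defines vectors $v_t=v_t^\sigma$, starting from $v_1=0$. Its three *test objects* in round $t$ are $y_t$, $\bar y_t$, and the first maximizer of $v_t^\top\phi_t$. After the round,
$$v_{t+1}=\begin{cases}v_t\pm\delta_j\,\phi_t(\text{test object }i)&\text{if }\sigma_t=(i,\pm),\\ v_t+\tfrac14h_tg_t&\text{if }\sigma_t\text{ is blank,}\end{cases}$$
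where $h_t=\max\{0,-v_t^\top g_t\}$.

**Estimates and bids.** The nodes at depth $j\le J$ of the tree are the tuples $\nu=(\sigma^1,\dots,\sigma^j)\in\mathcal A_1\times\dots\times\mathcal A_j$. The parent $\nu'$ of $\nu$ drops the last entry.

In round $t$, each node has an *estimate* $u_\nu:\mathcal Y_t\to\mathbb R$. The root's estimate is zero. At depth $j\ge1$, with $v=v_t^{\sigma^j}$, the value $u_\nu(y)$ is the point of $[u_{\nu'}(y)-3\delta_j,\,u_{\nu'}(y)+3\delta_j]$ nearest to $v^\top\phi_t(y)$. The node's *bid* is
$$q_\nu(y)=\min\Big\{u_\nu(y),\ \max_{y'}v^\top\phi_t(y')-3\delta_j\Big\}.$$
A node is thus indifferent among the objects it believes to be nearly optimal. The root bids $w_t^\top\phi_t(y)/T$, where $w_t=\sum_{s<t}g_s$ is the perceptron vector.

**Scores.** The *options* of a node are its own bid and the scores of its children. Its *score* $s_\nu$ is the weighted average of its options. Initially the bid has weight $1/2$ and the children share the other half equally. At depth $J$ the score is the bid.

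For a function $f$ on $\mathcal Y_t$, write $\Delta_tf=f(\bar y_t)-f(y_t)$. Set $\tau_j=16\delta_j$ and
$$L_j(b)=\tau_j\ln\big(1+\operatorname{clip}_{[-1/2,\,1]}(b/\tau_j)\big).$$

> **Algorithm 1: Preference Tree.** For $t=1,\dots,T$:
> 1. Observe the context and compute all estimates, bids and scores.
> 2. Present $y_t\in\arg\max_ys_{\rm root}(y)$ and obtain $\bar y_t$.
> 3. At every node, multiply the weight of each option $f$ by $\exp(L_j(\Delta_tf)/\tau_j)$, where $j$ is the node's depth. Renormalize.
> 4. Update $w_t$ and all advised predictors.

**Theorem 1.** *Under strictly $\alpha$-informative feedback, the Preference Tree satisfies $REG_{T,m}\le C\rho(m)$ for every $1\le m\le T$.*

We fix a run and prove three lemmas. The first finds an accurate predictor at each scale.

**Lemma 2.** *For each $j$ there is a string in $\mathcal A_j$, with set of non-blank rounds $E_j$, such that:*

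1. *for $t\notin E_j$, all three test objects satisfy $|v_t^\top\phi_t(y)-U_t(y)|\le\delta_j$;*
2. *$\sum_{t\notin E_j}a_th_t\le2$.*

**Proof.** Build the string round by round. If some test object has error above $\delta_j$, write the symbol that moves its predicted utility toward the true one. Then $\|v_t-w_*\|^2$ falls by at least $2\delta_j^2-\delta_j^2=4^{-j}$.

Otherwise write a blank. Since $\|g_t\|\le2$, the squared distance falls by at least
$$\tfrac12h_t(h_t+a_t)-\tfrac14h_t^2\ \ge\ \tfrac12a_th_t\ \ge\ 0.$$
The squared distance starts at most at $1$. This gives both $|E_j|\le4^j$ and the second claim. ∎

Let $\nu_0,\nu_1,\dots,\nu_J$ be the path from the root given by these strings. Put $\ell_j=3+\max\{0,\ln(T\delta_j^2)\}$. We have $|\mathcal A_j|\le(6eT/K)^K$ for $K=\min\{T,4^j\}$, and $\ell_j\le\ell_k+(k-j)\ln4$ for $j\le k$. Therefore
$$\ln|\mathcal A_j|\le\frac{\ell_j}{\delta_j^2},\qquad\sum_{j\le k}\frac{\ell_j}{\delta_j}\le\frac{C\ell_k}{\delta_k}.\tag{2}$$

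Call round $t$ *$k$-regular* if $t\notin E_1\cup\dots\cup E_k$. Every round is $0$-regular. In a $k$-regular round,
$$|u_{\nu_j}(y)-U_t(y)|\le\delta_j\qquad\text{for }0\le j\le k,\ y\in\{y_t,\bar y_t\}.\tag{3}$$
This is clear for $j=0$. It follows for larger $j$ by induction: since $\delta_{j-1}+\delta_j=3\delta_j$, the estimate at these two objects equals the predictor's unclipped value.

**Lemma 3.** *For $1\le k\le J$,*
$$\sum_{t\ k\text{-regular}}L_k(\Delta_tq_{\nu_k})\le C\ell_k/\delta_k.$$

**Proof.** In round $t$, put $b_j=\Delta_ts_{\nu_j}$ for $j\le k$, and $b_{k+1}=\Delta_tq_{\nu_k}$. So $b_{j+1}$ is the increment of one fixed option of $\nu_j$. Let $Z_{j,t}\in[1/2,2]$ be the normalizing factor at $\nu_j$, and define
$$D_{j,t}=L_j(b_{j+1})-\tau_j\ln Z_{j,t}\ \ge\ -\tau_j\ln4.$$
The normalized weight of that option is multiplied by $\exp(D_{j,t}/\tau_j)$ and never exceeds one. By (2),
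$$\sum_t\sum_{j=0}^kD_{j,t}\le\sum_{j<k}\tau_j\ln(2|\mathcal A_{j+1}|)+\tau_k\ln2\le\frac{C\ell_k}{\delta_k}.\tag{4}$$

Now fix $t$, and let $i\le k$ be the largest index for which $t$ is $i$-regular. Take $j\le i$ and any node $\nu$ in the subtree of $\nu_j$. Clipping gives $|u_\nu-u_{\nu_j}|\le3\delta_j$. With (3) and $a_t\ge0$, this yields $\Delta_tu_\nu\ge-8\delta_j$.

Truncating a function from above preserves this bound, so it holds for the bids as well. The root's bid has increment at least $-4$, because $\|w_t\|\le2T$. Scores are averages of bids. Hence every option of $\nu_j$ has increment at least $-\tau_j/2$, and so does its score.

On $[-\tau_j/2,\infty)$ the function $\exp(L_j/\tau_j)$ is concave. Jensen's inequality gives
$$\tau_j\ln Z_{j,t}\le L_j(b_j)\qquad(j\le i).\tag{5}$$
Also $L_j(b_j)\le L_{j-1}(b_j)$ for $1\le j\le i$, because $\min\{\tau\ln(1+b/\tau),\,\tau\ln2\}$ is nondecreasing in $\tau$. Finally, $b_0\le0$ by the choice of $y_t$. The sum therefore telescopes:
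$$\sum_{j\le i}D_{j,t}\ge L_i(b_{i+1})-L_0(b_0)\ge L_i(b_{i+1}).$$

If $i=k$, the right side is the summand in the lemma. If $i<k$, then $t\in E_{i+1}$ and
$$\sum_{j\le k}D_{j,t}\ge-\tau_i\ln2-\sum_{j>i}\tau_j\ln4\ge-\tau_i\ln8.$$
Rounds of this second kind contribute at least $-\sum_{i<k}4^{i+1}\tau_i\ln8\ge-C/\delta_k$ in total. Substituting into (4) completes the proof. ∎

The next lemma uses (1). An accurate bid can fall only when the regret is substantial. In such a round the user must supply a gain, which helps the predictor.

**Lemma 4.** *For $1\le k\le J$, the number $N_k$ of rounds with $a_t\ge6\delta_k$ is at most $C(1/\alpha+\ell_k)/\delta_k^2$.*

**Proof.** Write $\delta=\delta_k$, $u=u_{\nu_k}$ and $q=q_{\nu_k}$. At most $2/\delta^2$ rounds fail to be $k$-regular, so consider a regular round. Let $v_t$ be the level-$k$ predictor and $M=\max_yv_t^\top\phi_t(y)$. Then $u(\bar y_t)\le M$. Accuracy on the third test object gives $M\le U_t^*+\delta$.

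Since $q(\bar y_t)\ge u(\bar y_t)-3\delta$ and $q(y_t)\le u(y_t)$, we have $\Delta_tq\ge a_t-5\delta$. So $a_t\ge6\delta$ implies $L_k(\Delta_tq)\ge L_k(\delta)\ge\delta/2$.

Suppose instead that $\Delta_tq<0$. Then $q(\bar y_t)=u(\bar y_t)<M-3\delta$, which gives $U_t(\bar y_t)<U_t^*-\delta$. Thus $r_t>\delta$, and (1) gives $a_t\ge\alpha\delta$. Moreover, $\Delta_tq\ge\Delta_tu\ge-h_t$, and $\Delta_tq\ge-\tau_k/2$ as shown above. Since $\ln(1+x)\ge2x$ on $[-1/2,0]$,
$$L_k(\Delta_tq)\ge-2h_t\ge-\frac{2a_th_t}{\alpha\delta}.$$

By Lemma 2, the negative terms in Lemma 3 sum to at least $-4/(\alpha\delta)$. Hence
$$\frac\delta2\Big(N_k-\frac2{\delta^2}\Big)\le\frac4{\alpha\delta}+\frac{C\ell_k}\delta.\qquad∎$$

**Proof of Theorem 1.** We first bound the total gain. Let $\beta_t=w_t^\top g_t/T\in[-4,4]$ be the increment of the root's bid. By (5), $Z_{0,t}\le1$. The bid starts with weight $1/2$, and $L_0(\beta_t)\ge\beta_t-\beta_t^2/16$. So for every $t$,
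$$\sum_{s\le t}\beta_s\le16\ln2+\frac1{16}\sum_{s\le t}\beta_s^2.$$
Let $W=\max_{t\le T+1}\|w_t\|$, so that $\beta_s^2\le4W^2/T^2$. From $\|w_{t+1}\|^2\le4T+2T\sum_{s\le t}\beta_s$ we obtain $W^2\le27T+W^2/2$. Therefore
$$\alpha\sum_tr_t\le\sum_ta_t=w_*^\top w_{T+1}\le8\sqrt T.\tag{6}$$

If $\rho(m)=1$, the theorem follows from $r_t\le2$. If $\rho(m)<1$ and $T/m\le1/\alpha$, it follows from (6).

In the remaining case, $\Lambda=1/\alpha+\ln(T/m)$ and $\delta_*:=\sqrt{\Lambda/m}$ lies in $[1/\sqrt T,1)$. Choose $1\le k\le J$ with $\delta_*/2<\delta_k\le\delta_*$. Then $\ell_k\le3+\ln(T/m)+\ln\Lambda\le5\Lambda$. Group the gains dyadically, noting that $a_t\le2<6\delta_1$. For any set $S$ of $m$ rounds, Lemma 4 and (2) give
$$\sum_{t\in S}a_t\le6m\delta_k+\sum_{j=1}^k12\delta_jN_j\le6m\delta_k+\frac{C(1/\alpha+\ell_k)}{\delta_k}\le C\sqrt{m\Lambda}.$$
Dividing by $\alpha m$ and applying (1) proves the claim. ∎

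The algorithm uses neither $\alpha$ nor $m$, and by (6) it keeps the perceptron's average regret up to a constant. Its tree has $e^{O(T)}$ nodes, and its prediction step maximizes a nonlinear score.

### 4.1 Lower Bound

**Theorem 5.** *For every $\alpha\in(0,1]$, every $m\le T$ and every deterministic algorithm, there is a run with strictly $\alpha$-informative feedback in which $r_{(m)}\ge c\rho(m)$.*

The proof first forces large gains and then converts them into larger regrets. A *$(\delta,B)$-strategy* chooses contexts and feedback as follows. Against any predictions, it can name at the end a vector $w^\circ$ with $\|w^\circ\|\le1/2$ and a set $S$ of at least $m$ rounds such that, under $w^\circ$:

- condition (1) holds;
- all utilities lie in $[0,B\delta]$;
- $a_t\ge\delta$ for all $t\in S$.

Unused rounds offer a single object with zero features.

**Lemma 6.** *If a $(\delta,B)$-strategy exists with $\delta\le\alpha/2$, then every deterministic algorithm can be forced to have $r_{(m)}\ge\delta/((B+1)\alpha)$.*

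**Proof.** For each $S'\subseteq[T]$ and $i\in[T+1]$, create a *decoy* object whose feature vector is a new basis vector $z_{S',i}$. Offer it in exactly the rounds of $S'$. Run the strategy, treating any presented decoy as a fixed original object. At the end, choose $i$ such that $z_{S,i}$ was never presented, and set
$$w_*=w^\circ+(\delta/\alpha)z_{S,i}.$$
Then $\|w_*\|\le1$.

Presented decoys have utility zero. Lowering the presented utility raises the gain and the regret equally, which preserves (1). The optimal utility can change only in rounds of $S$, and only to $\delta/\alpha$. In that case $\alpha r_t\le\delta\le a_t$, so (1) still holds. Finally, for $t\in S$,
$$r_t\ge\max\{\delta,\ \delta/\alpha-B\delta\}\ge\frac{\delta}{(B+1)\alpha}.\qquad∎$$

**Proof of Theorem 5.** Let $n=\lfloor\min\{T/m,1/\alpha\}\rfloor$ and $\lambda=\max\{1,\lfloor\log_2(T/m)\rfloor\}$. Then $\Lambda\le4\max\{n,\lambda\}$. We give one strategy for each term. When $n=1$, the second suffices.

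*A cycle of rankings ($n\ge2$).* In each of the first $nm$ rounds, an object is a ranking $\pi$ of $n$ documents together with a tag $\kappa\in\{0,1\}$. Let $\pi_i$ be the position of document $i$, and let $\psi_i(\pi)=1-\pi_i/n$. The feature vector is
$$\tfrac1{\sqrt2}\big(\psi(\pi)/\sqrt n+e_{t,\kappa}\big),$$
where the $e_{t,\kappa}$ are new basis vectors. The user always moves the last document to the top and flips the tag. Call the returned tag $\bar\kappa_t$.

Some document $I$ is promoted in a set $S$ of at least $m$ rounds. Put $\delta=\frac1{20}\min\{\alpha,\sqrt{n/m}\}$ and
$$w^\circ=\sqrt2\,\delta\Big(\sqrt n\,e_I+\frac4n\sum_te_{t,\bar\kappa_t}\Big).$$
Then $\|w^\circ\|^2=2\delta^2(n+16m/n)<1/4$. An object's utility is $\delta\psi_I(\pi)$, plus $4\delta/n$ if it carries the returned tag. All utilities lie in $[0,\delta(1+4/n)]\subseteq[0,3\delta]$.

When $I$ is promoted, the gain is $\delta(n+3)/n\ge\delta$. Otherwise $I$ slips one position, and the gain is $3\delta/n$. Since $\alpha\le1/n\le1/2$, we have $\alpha\delta(1+4/n)\le3\delta/n$, so (1) holds. This is a $(\delta,3)$-strategy. Lemma 6 gives $r_{(m)}\ge c\min\{1,\alpha^{-1}\sqrt{n/m}\}$.

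*Knockout tournaments.* Run $k=\lceil m/\lambda\rceil$ tournaments, each among $2^\lambda$ distinct basis vectors. This takes $k(2^\lambda-1)\le T$ rounds. Each round offers the two players of a match. The user returns the one that was not presented, and that player advances.

Let $\delta=\frac12\min\{\alpha,1/\sqrt k\}$, and let $w^\circ$ be $\delta$ times the sum of the champions. The champions play $k\lambda\ge m$ matches, and each has optimal feedback with gain $\delta$. In every other match both utilities are zero. This is a $(\delta,1)$-strategy. Since $k\le\max\{1,2m/\lambda\}$, Lemma 6 gives $r_{(m)}\ge c\min\{1,\alpha^{-1}\sqrt{\lambda/m}\}$. ∎

With tournaments of depth one, every match has the same gain, so reporting it tells the learner nothing. Thus $\min\{1,1/(\alpha\sqrt m)\}$ is the exact order for the benchmark of Section 3.2.

Theorem 5 uses exponentially many objects, but $O(T^2)$ dimensions suffice. For $\alpha>1/2$, omit the decoys and use $r_t\ge a_t$. For $\alpha\le1/2$, replace them by unit vectors whose pairwise inner products are at most $\eta=1/\sqrt T$ in absolute value. Random sign vectors in $O(T^2)$ new coordinates provide these. Utilities change by at most $\eta/2$, so (1) fails by at most $\eta$. Add a further binary tag in each round, flipped by the user and worth $2\eta$. This restores (1) and the regret lower bound. Rescaling by constants restores the norms.

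### 4.2 Randomized Algorithms

Lemma 6 chooses $w_*$ after seeing the run. The next result shows that the extra power of $1/\alpha$ does not rely on this.

**Theorem 7.** *Let $n=\lfloor\min\{T/m,1/\alpha\}\rfloor\ge5$. For every randomized algorithm there are a fixed $w_*$, and rules choosing contexts and strictly $\alpha$-informative feedback from the history, such that with probability at least $1/3$,*
$$r_{(m)}\ge c\min\Big\{1,\ \frac{\sqrt{n/m}}{\alpha\ln n}\Big\}.$$

**Proof.** We construct a random environment independent of the learner's coins. Averaging then fixes one realization. Let $\delta=c_0\min\{\alpha,\sqrt{n/m}/\ln n\}$ for a small constant $c_0$. Let $\lambda=\lfloor\log_2(n/\ln n)\rfloor$, and let $K$ be a large integer.

*Secrets.* Draw documents $I,j_1,\dots,j_{nm}$ independently and uniformly from $[n]$, and put $S=\{t:j_t=I\}$. A binomial variable with integer mean has that mean as a median, so $\Pr(|S|\ge m)\ge1/2$.

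Prepare a stock of tags in classes $i=0,\dots,\lambda$. A tag of class $i$ has value $8\delta2^{-i}$. Each class $i<\lambda$ contains $\lfloor10\lambda4^{i+1}m/n\rfloor$ tags, and class $\lambda$ contains $nm$. Give the stock uniformly random distinct labels in $[K]$. All other labels have value zero.

*Objects.* Round $t\le nm$ offers all pairs $(\pi,\kappa)$ of a ranking and a label that has not yet been returned. With $\psi_i(\pi)=\ln(n/\pi_i)$, the feature vector is $(\psi(\pi)/\sqrt{2n}+e_\kappa)/\sqrt2$, where the $e_\kappa$ are new basis vectors. Its norm is at most one because $\sum_{p\le n}\ln^2(n/p)\le2n$. The round also offers the decoys $z_{S',\kappa}$ with $t\in S'$ and $\kappa\in[K]$.

Choose $w_*$ so that $(\pi,\kappa)$ has utility $\delta\psi_I(\pi)$ plus the value of $\kappa$. One decoy $z_{S,\kappa_0}$, with $\kappa_0$ uniform, has utility $\delta/(3\alpha)$, and the others have utility zero. For small $c_0$,
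$$\|w_*\|^2\le4n\delta^2+C\delta^2\frac mn\ln^2n+\frac{\delta^2}{9\alpha^2}\le1.$$

*Feedback.* Treat a presented decoy as a fixed ranking. The user moves document $j_t$ from its position $P$ to position $\lceil P/2\rceil$. Let $Q$ be the larger of $P$ and the presented position of $I$. The user attaches the next unused tag of class $i=\min\{\lfloor\log_2Q\rfloor,\lambda\}$.

The run *fails* if that class is exhausted, or if the learner presents a label or decoy of nonzero value. From the round of failure on, the user returns optimal objects.

Consider a round before failure. Document $I$ slips only if its position lies in $[P/2,P)$, which costs at most $2\delta/Q$. Since $2^{-i}\ge\max\{1/Q,(\ln n)/n\}$ and $n\ge5$,
$$a_t\ge6\delta2^{-i}\ge\frac{6\delta\ln n}n\ge\alpha\delta(\ln n+8).$$
All pairs $(\pi,\kappa)$ have utility in $[0,\delta(\ln n+8)]$, so (1) holds outside $S$.

For $t\in S$ we also have $a_t\ge\delta/3$. The promotion gains at least $\delta\ln(3/2)$ if $P\ge2$, and the tag gains $8\delta$ if $P=1$. So (1) holds in $S$ too. Using $n\le1/\alpha$, these rounds have
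$$r_t\ge\max\Big\{\frac\delta3,\ \frac\delta{3\alpha}-\delta\ln n\Big\}\ge\frac\delta{54\alpha}.$$

*Probability of failure.* Draw each stock label only when it is returned, and draw the rest at the end. Whatever its class, a returned label is uniform among those not yet returned. Until failure, the run therefore coincides with an ideal run in which the user promotes $j_t$ and returns a uniform new label.

In the ideal run, the ranking presented in round $t$ is independent of $(I,j_t)$. Hence $\Pr(Q<2^{i+1})\le4^{i+1}/n^2$, and the expected demand for class $i<\lambda$ is at most $4^{i+1}m/n$. By Markov's inequality and a union bound, some class is exhausted with probability at most $1/10$. The probability of presenting an unreturned stock label, or the valuable decoy, tends to zero as $K\to\infty$. For large $K$, the probability that $|S|\ge m$ and the run does not fail is at least $1/3$. ∎

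### 4.3 Algorithms That Fix a Weight Vector

Call an algorithm *proper* if it chooses $w_t$ before seeing the context and presents the first listed maximizer of $w_t^\top\phi_t$. The Preference Perceptron, its convex and second-order variants, and the cutting-plane methods all have this form.

**Proposition 8.** *Let $T\ge16$ and $n=\lceil\sqrt T\rceil$. For every deterministic proper algorithm there is a run with $\alpha=1$ that has either $T/(2n)$ rounds of regret at least $1/6$, or $T/2$ rounds of regret at least $1/(6\sqrt n)$. In both cases $\sum_tr_t^2\ge\sqrt T/144$.*

**Proof.** Let $f_i=e_i-\frac2ne_0$ for $i\in[n]$, and let $f_0=(2e_0-\sum_{i=1}^ne_i)/\sqrt n$. Since $\sqrt nf_0+\sum_{i=1}^nf_i=0$, some index $i_t$ has $w_t^\top f_{i_t}\le0$. Let $e'_t$ be a new basis vector, signed so that $w_t^\top e'_t\le0$. Offer the objects $0$ and $(f_{i_t}+e'_t)/2$, in this order. The learner presents the first, and the user returns the second.

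Let $I\in[n]$ be a most frequent nonzero index, and set $w_*=\frac13(e_0+e_I+\frac2n\sum_te'_t)$. Then $\|w_*\|\le1$. The second object has utility $1/6$ if $i_t=I$, at least $1/(6\sqrt n)$ if $i_t=0$, and zero otherwise. So the feedback is optimal. Either $i_t=0$ in at least $T/2$ rounds, or $i_t=I$ in at least $T/(2n)$ rounds. ∎

The second alternative in the proposition has total regret $\Omega(T^{3/4})$. So a deterministic proper algorithm with total regret $O(\sqrt T)$ has $\Omega(\sqrt T)$ rounds of constant regret in the worst case. With $\alpha=1$, the Preference Tree has $O(\ln T)$.

### 4.4 Noisy Feedback

Now allow $a_t\ge\alpha r_t-\xi_t$, with slack variables $\xi_t\ge0$.

**Corollary 9.** *There is an algorithm, knowing neither $\alpha$ nor the slacks, with $REG_{T,m}\le C\rho(m)\sqrt{1+\sum_t\xi_t^2}$ for all $m$.*

**Proof.** Run the Preference Tree on two copies of each object, with features $(\phi_t(y)+e_{t,\kappa})/\sqrt2$ for $\kappa\in\{0,1\}$. Report the feedback with the tag $\bar\kappa_t$ opposite to the one presented. Under $w'=\sqrt2(w_*+2\sum_t\xi_te_{t,\bar\kappa_t})$, the gain is $a_t+2\xi_t$ and the regret is $r_t+2\xi_t$. This feedback is strictly $(\alpha/2)$-informative. Apply Theorem 1 to $w'/\sqrt{2+8\sum_t\xi_t^2}$. Halving $\alpha$ changes $\rho(m)$ by at most a constant factor. ∎

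### 4.5 Bad Rounds and Convex Losses

Set $A=\alpha^{-3}+\alpha^{-2}\ln T$.

**Corollary 10.** *Over deterministic algorithms, the minimax values under (1) are as follows. The Preference Tree attains all the upper bounds at once.*

| Quantity | Range | Minimax value |
|---|---|---|
| number of rounds with $r_t\ge\varepsilon$ | $\varepsilon\le c,\ T\ge(\alpha\varepsilon)^{-4}$ | $\Theta(A/\varepsilon^2)$ |
| $\sum_tr_t^p$, $1\le p<2$ | $T\ge\alpha^{-4}$ | $\Theta_p(\alpha^{1-2p}T^{1-p/2})$ |
| $\sum_tr_t^2$ | $T\ge\alpha^{-4}$ | $\Omega(A)$ and $O(A\ln(eT))$ |
| $\sum_tr_t^p$, $p>2$ | $T\ge\alpha^{-4}$ | $\Theta_p(A)$ |

**Proof.** Theorem 1 gives $r_{(m)}\le C\min\{1,\sqrt{A/m}\}$. This implies the upper bounds in the first, third and fourth rows.

For their lower bounds, let $\theta\in(0,1]$ and $T\ge(\alpha\theta)^{-4}$. Put
$$m_1=\lfloor\alpha^{-3}\theta^{-2}\rfloor,\qquad m_2=\lfloor\tfrac14(\alpha\theta)^{-2}\ln T\rfloor.$$
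Then $T/m_1\ge1/\alpha$ and $m_2\le T^{3/4}$. So $m=\max\{m_1,m_2\}$ satisfies $\rho(m)\ge\theta$ and $m=\Omega(A/\theta^2)$. Apply Theorem 5, with $\theta=\varepsilon/c$ for the first row and $\theta=1$ for the other two.

For the second row, put $M=\alpha T\ge1$. Theorem 5 with $m=\lfloor M\rfloor$ gives $m$ rounds of regret at least $c\alpha^{-2}T^{-1/2}$, which is the lower bound. For $m\le M$ we have $\Lambda\le(2/\alpha)\ln(eM/m)$. Hence
$$\sum_{m\le M}r_{(m)}^p=O_p\big(\alpha^{-3p/2}M^{1-p/2}\big)=O_p\big(\alpha^{1-2p}T^{1-p/2}\big).$$
By (6), each remaining regret is at most $8\alpha^{-2}T^{-1/2}$, and their sum is at most $8\sqrt T/\alpha$. Their $p$-th powers therefore contribute at most the same order. ∎

Shivaswamy and Joachims (2012) charge an unknown convex nonincreasing loss $c_t(-r_t)$. If the slopes at zero are bounded away from zero, their own lower bound rules out a dimension-free rate better than $1/\sqrt T$, even under strong convexity.

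Suppose instead that $c_t(-r)-c_t(0)\le Gr^p$. For fixed $\alpha$ and $G$, Corollary 10 bounds the average excess loss by $O(\log^2T/T)$ when $p=2$, and by the optimal $O_p(\log T/T)$ when $p>2$. Neither bound depends on the dimension, and the algorithm does not need to know the losses.

## 5. Conclusions

We determined, up to constants, how large the $m$-th worst regret of a deterministic coactive learner must be. Ordinal feedback costs nothing in the order of the average regret. Over long horizons, however, it multiplies the number of bad rounds by $\Theta(1/\alpha+\ln T)$.

Three questions remain open. For the squared loss, our bounds differ by a factor $\ln T$. For randomized algorithms, we proved the $\alpha^{-3}$ term only up to logarithms, and we did not prove the $\alpha^{-2}\ln T$ term. We also do not know whether Theorem 1 can be attained in polynomial time. By Proposition 8, a deterministic algorithm that does so cannot be proper.

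## References

- Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.
- Cai, Y., Gupta, A., Gupta, V., Guruganesh, G., Jiang, Y., Liaw, C., Mehta, A., Paes Leme, R., Velegkas, G., and Wang, D. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
- Cesa-Bianchi, N. and Lugosi, G. On prediction of individual sequences. *Annals of Statistics*, 1999.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- Dewasurendra. Preprint on multiscale reward hedging, 2026. Cited as described in Sakaue (2026).
- Freund, Y. and Schapire, R. Large margin classification using the perceptron algorithm. *Machine Learning*, 1999.
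- Goetschalckx, R., Fern, A., and Tadepalli, P. Coactive learning for locally optimal problem solving. *AAAI*, 2014.
- Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., and Schneider, J. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.
- Gupta, A., Guruganesh, G., Lin, H., Mirrokni, V., Paes Leme, R., and Woodruff, D. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
- Motzkin, T. and Schoenberg, I. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 1954.
- Rakhlin, A., Sridharan, K., and Tewari, A. Online learning via sequential complexities. *JMLR*, 2015.
- Sakaue, S. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
- Shivaswamy, P. and Joachims, T. Online structured prediction via coactive learning. *ICML*, 2012.
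- Shivaswamy, P. and Joachims, T. Coactive learning. *JAIR*, 53:1–40, 2015.
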